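# Constant-Factor Algorithms for Balanced Fair $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fair data summarization prescribes how many cluster centers come from each demographic group, while balanced clustering limits what a single cluster may contain. Each requirement has long admitted a constant-factor approximation for $k$-center. To our knowledge, no polynomial-time constant-factor approximation was known for the two together. We give one for any matroid constraint on the centers. Our first algorithm has ratio 11 and exactly satisfies lower and upper bounds on the number of points each cluster takes from each set of a laminar family. Its analysis extends the Hall-violator exchange of Guo et al., designed for cannot-link constraints, to fractional center sets. For bounds on cluster sizes alone, the ratio improves to 9. Lastly, we obtain ratio 31 when a matroid constraint, a uniform hard capacity and outliers are all present. All three algorithms are deterministic and allow an unbounded number of groups.

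## I. Introduction

Center-based clustering summarizes a dataset by a few representatives. In fair $k$-center, the representatives must meet a quota for every demographic group [1], [2], which is a special case of a matroid constraint [3]. Each point then joins its nearest center. A summary can therefore meet every quota while one center represents almost all the data.

Balanced clustering controls the clusters instead. It bounds their sizes from above [4], [5] or from both sides [6], or restricts their composition [7]–[9]. Such bounds arise when clusters must fit on machines, hide individuals or mix demographic groups. We ask whether constraints on the centers and on the clusters can be met together within a constant factor of the optimal radius.

### A. Problem Formulation

Let $(P,d)$ be a metric space on $n$ points, and let $\mathcal M$ be a matroid of rank $k$ on $P$, given by an independence oracle. Let $\mathcal G$ be a *laminar* family of subsets of $P$, meaning that any two members are disjoint or nested. We assume $P\in\mathcal G$. Each $G\in\mathcal G$ has integer bounds $0\le\ell_G\le u_G$, and each point $p$ has an integer multiplicity $m_p\ge1$.

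A solution of **balanced fair $k$-center** is a base $C$ of $\mathcal M$ with clusters $\Gamma_c\subseteq P$, $c\in C$, such that each $p$ lies in exactly $m_p$ clusters and
$$\ell_G\le|\Gamma_c\cap G|\le u_G\qquad(c\in C,\ G\in\mathcal G).$$
Its radius is $\max_{c\in C}\max_{p\in\Gamma_c}d(c,p)$, and $r^*$ denotes the minimum radius. As usual with capacities, a center need not lie in its own cluster.

Ordinary clustering has $m\equiv1$, and larger values model replication. Group quotas with $\mathcal G=\{P\}$ give capacitated fair $k$-center. Further members of $\mathcal G$ express bounds per group or subgroup, and disjoint cannot-link sets have $u_G=1$.

In the version **with outliers**, we are given a capacity $L$ and a target $N$. We seek a base with disjoint clusters, each of size at most $L$, that together contain at least $N$ points.

### B. Challenge

Quotas and capacities do not always combine well. Without quotas, $k$-center has a constant-factor approximation even when every center has its own capacity [10], [11]. With quotas this fails, for the same packing reason as in [12].

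**Proposition 1.** *If the capacity of a center may depend on its group, then capacitated fair $k$-center has no polynomial-time constant-factor approximation unless $\mathcal P=\mathcal{NP}$.*

*Proof.* Take a unary 3-Partition instance $s_1,\dots,s_{3t}\in(b/4,b/2)$ with sum $tb$, scaled so that $b\ge3t$. Create $t$ islands of $b$ points, with distance 1 inside an island and a large distance $\Delta$ between islands. Each island has one point of each group $i\in\{1,\dots,3t\}$, and its other points belong to a group of quota 0. Group $i$ has quota 1 and capacity $s_i$. The optimal radius is 1 if a 3-partition exists and $\Delta$ otherwise. ∎

We therefore give all clusters the same bounds. Even then, the natural linear program (LP) has an unbounded integrality gap: two distant islands of $3L/2$ points can each be served by $1.5$ centers. Under a cardinality constraint, one rounds up in each connected component separately [5], [10].

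Under a matroid constraint, components compete for centers of particular groups. A component may receive a fractional number of centers, and we cannot choose the direction in which it is rounded. We must show that the rounded centers, wherever the matroid puts them, still support all the lower and upper bounds.

### C. Other Related Work

**Constraints on centers.** Matroid center has a 3-approximation [3], also with outliers [13], [14]. The factor 3 cannot be improved for fair $k$-center unless $\mathcal P=\mathcal{NP}$ [15].

**Constraints on clusters.** Under a cardinality constraint, the known ratios are 6 for uniform capacities [5] and 9 for non-uniform ones [11]. With outliers they are 23 and 25, respectively [16]. Two-sided size bounds are treated in [6].

**Combined constraints.** Rösner and Schmidt [17] add lower bounds to several $k$-center algorithms, using a flow obstruction to recluster with fewer centers. Doubly constrained fair clustering [18], [19] combines center quotas with proportional cluster constraints, up to an additive violation. Proportional constraints survive the merging of clusters, whereas capacities do not. General frameworks such as [20], [21] cover many constraints, but take time exponential in $k$.

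**Borrowed ideas.** Guo et al. [22] solve $k$-center with disjoint cannot-link sets using *reverse dominating sets* (RDS). An RDS is a Hall violator: a subset of a cannot-link set that has fewer current centers within distance $2r^*$ than it has points. Exchanging those centers for the subset enlarges the center set and keeps the centers in distinct optimal clusters. Lemma 1 is a fractional, two-sided version of this exchange. Our trees of hubs follow [5], [11], and our selection of leaders by degree follows [16]. Section IV uses round-or-cut as in [14], with inequalities related to flow covers [23].

### D. Results and Contribution

Our contributions are the following.

- We give an 11-approximation for balanced fair $k$-center that violates no constraint (Theorem 1). It rests on two extremal fractional solutions, independent of $\mathcal M$, that bound every feasible center set from below and above in every region.
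- We give a 9-approximation for two-sided size bounds. It can also enforce proportional fairness within an additive 2, while keeping sizes and quotas exact (Theorem 2).
- We give a 31-approximation for the version with outliers, again with no violation (Theorem 3).

## II. Algorithm for Balanced Fair $k$-Center

We work with a fixed threshold $r$ until Section IV-C. Let $H$ be the graph on $P$ that joins points at distance at most $r$. From now on, distances are hop distances in $H$. Write $B(S,t)$ for the set of points within $t$ hops of $S$, and $N[p]=B(p,1)$. For a vector $w$, write $w(S)=\sum_{p\in S}w_p$, and let $w|_S$ equal $w$ on $S$ and 0 elsewhere. We identify a base with its indicator vector.

### A. Extremal Weights and the Algorithm

The fractional clusters form the polytope
$$Q=\{q\in[0,1]^P:\ \ell_G\le q(G)\le u_G\text{ for all }G\in\mathcal G\}.$$
Let $Q^\downarrow=\{q\ge0:\ q\le q'\text{ for some }q'\in Q\}$.

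**Definition 1.** Let $w\in\mathbb R_{\ge0}^P$, and consider vectors $x_f$, $f\in P$, with $x_f$ supported on $B(f,t)$. We say that

- $w$ is *$t$-covering* if such vectors exist with $x_f\in w_fQ^\downarrow$ and $\sum_fx_f\ge m$;
- $w$ is *$t$-packing* if such vectors exist with $x_f\in w_fQ$ and $\sum_fx_f\le m$.

Let $y^-$ be a 1-covering vector of minimum total weight. Let $y^+$ be a 1-packing vector in $[0,1]^P$ of maximum total weight. Both are computed by LPs of polynomial size. We use them in the following system, LP (1):
$$
\begin{aligned}
&y\text{ lies in the base polytope of }\mathcal M,\\
&x_f\in y_fQ,\quad \operatorname{supp}x_f\subseteq N[f]\quad(f\in P),\qquad \textstyle\sum_fx_f=m,\\
&\lceil y^-(K)\rceil\le y(K)\le\lfloor y^+(K)\rfloor\quad\text{for each component }K\text{ of }H.
\end{aligned}\tag{1}
$$

The rounding is guided by a tree.

**Definition 2.** An *$(a,b)$-skeleton* of $W\subseteq P$ consists of a rooted tree on a set of points called *hubs*, a partition of $W$ into *cells* $V_c$ indexed by the hubs, and *cores* $U_c\subseteq V_c$. We require that $U_c\subseteq B(c,a)$, that $V_c\subseteq B(c,a+b)$, and that adjacent hubs are within distance $b$. Let $T_c$ be the union of the cells of $c$ and its descendants. Nonnegative vectors $w,w'$ *agree* on the skeleton if, for every hub $c$,
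$$w(U_c)\ge1,\qquad w'(U_c)\ge1,\qquad |w(T_c)-w'(T_c)|\le1.$$

Each component $K$ of $H$ has a $(1,3)$-skeleton. Start from any root. While some point of $K$ is at distance at least 3 from the set of hubs, add a point at distance exactly 3 as a child of a nearest hub. Finally, put every point in the cell of a nearest hub and set $U_c=N[c]$.

**Algorithm 1:** Balanced fair $k$-center with threshold $r$.

1. Compute $y^-$, $y^+$ and a solution $(x,y)$ of LP (1). Report failure if an LP is infeasible.
2. Build the $(1,3)$-skeleton of every component of $H$.
3. Find a base $z$ with $\lfloor y(A)\rfloor\le z(A)\le\lceil y(A)\rceil$ for all sets $A=U_c$ and $A=T_c$.
4. Return $z$ with feasible clusters $\Gamma_f\subseteq B(f,11)$, computed by a flow.

### B. Correctness of Algorithm 1

**Theorem 1.** *In polynomial time, Algorithm 1 either reports failure or returns a solution of radius at most $11r$. It does not fail if $r\ge r^*$.*

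We begin with the exchange. A set $S$ with $w(S)>w'(B(S,2))$ is the fractional analogue of an RDS. The next lemma shows that such a set would contradict the extremality of $y^-$ or $y^+$.

**Lemma 1.** *If $y\in[0,1]^P$ is both 1-covering and 1-packing, then for every $S\subseteq P$,*
$$y^-(S)\le y(B(S,2))\qquad\text{and}\qquad y(S)\le y^+(B(S,2)).$$

*Proof.* Consider $w=y^-|_{P\setminus S}+y|_{B(S,2)}$, and restrict and add the witnessing vectors in the same way. Since $Q^\downarrow$ is convex, the resulting vector at $f$ lies in $w_fQ^\downarrow$. If $N[p]$ misses $S$, then $p$ keeps all its coverage from $y^-$. Otherwise $N[p]\subseteq B(S,2)$, and $p$ keeps all its coverage from $y$. So $w$ is 1-covering, and $w(P)\ge y^-(P)$ gives the first inequality.

Next consider $w=y^+|_{P\setminus B(S,2)}+y|_S\in[0,1]^P$. No set $N[p]$ meets both $S$ and $P\setminus B(S,2)$, so every point is used by at most one of the two packings. Thus $w$ is 1-packing, and $w(P)\le y^+(P)$ gives the second inequality. ∎

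The second lemma controls the effect of rounding. It does not require the total weight to be preserved.

**Lemma 2.** *Let $w,w'$ agree on an $(a,b)$-skeleton of $W$, and let $\varepsilon=\max\{0,w(W)-w'(W)\}\le1$. For nonempty $S\subseteq W$, put $S^+=B(S,2a+2b)\cap W$. Then either $S^+=W$ or*
$$w'(S^+)\ge w(S)+1-\varepsilon\ge w(S).$$

*Proof.* Let $Y_0$ be the set of hubs whose cores meet $S$. If $Y_0$ contains every hub, then $S^+=W$, so assume it does not.

Let $Y$ consist of the hubs whose cells meet $S$, together with all tree neighbors of $Y_0$. Every hub in $Y$ is within $a+b$ of $S$. Hence $S^+$ contains $V_Y=\bigcup_{c\in Y}V_c$ and the core of every tree neighbor of $Y$. Since $S\subseteq V_Y$ misses the cores of $Y\setminus Y_0$,
$$w(V_Y)\ge w(S)+|Y\setminus Y_0|.\tag{2}$$

Let $E$ be the set of hubs in $Y$ that have no parent in $Y$. Let $D$ be the set of hubs outside $Y$ whose parent is in $Y$. Counting entries into and exits from $Y$ along a path from the root gives
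$$\mathbf 1_{V_Y}=\sum_{c\in E}\mathbf 1_{T_c}-\sum_{c\in D}\mathbf 1_{T_c}.\tag{3}$$
Every non-root hub of $E$ lies in $Y\setminus Y_0$, because $Y$ contains the parents of the hubs in $Y_0$. There are two cases.

(1) *The root is not in $Y$.* By (3), $w'(V_Y)\ge w(V_Y)-|E|-|D|$. The parent of a hub of minimum depth in $Y$ lies in neither $Y$ nor $D$. Counting its core and the cores of $D$, and then using (2), we get
$$w'(S^+)\ge w'(V_Y)+|D|+1\ge w(V_Y)-|E|+1\ge w(S)+1.$$

(2) *The root is in $Y$.* Now (3) gives $w'(V_Y)\ge w(V_Y)-\varepsilon-(|E|-1)-|D|$. A hub of minimum depth outside $Y_0$ is either the root or a child of a hub in $Y_0$. It therefore lies in $Y\setminus Y_0$ and is not a non-root hub of $E$. Thus $|Y\setminus Y_0|\ge|E|$, and
$$w'(S^+)\ge w'(V_Y)+|D|\ge w(S)+1-\varepsilon.\qquad∎$$

**Lemma 3.** *Every base $z$ satisfying the conditions of Step 3 is 11-covering and 11-packing.*

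*Proof.* As $x_{fp}\le y_f$, we have $y(N[c])\ge m_c\ge1$ for every hub $c$. So $y$ and $z$ agree on each skeleton. Taking $c$ to be the root of a component $K$ also gives $y^-(K)\le z(K)\le y^+(K)$. We claim that, for all $S\subseteq P$,
$$y^-(S)\le z(B(S,10)),\qquad z(S)\le y^+(B(S,10)).\tag{4}$$

It suffices to treat a nonempty $S$ inside one component $K$. If $B(S,10)=K$, both inequalities follow from the bounds on $z(K)$. Otherwise, Lemmas 1 and 2 yield
$$y^-(S)\le y(B(S,2))\le z(B(S,10)),\qquad z(S)\le y(B(S,8))\le y^+(B(S,10)).$$

We now use the fractional form of Hall's theorem. If $w(S)\le w'(B(S,t))$ for all $S$, there is a matrix $\pi\ge0$, supported on pairs within distance $t$, with row sums $w$ and column sums at most $w'$. Terms with a zero denominator are omitted below.

Take $\pi$ for the first inequality in (4), and let $x^-$ witness that $y^-$ is 1-covering. The vectors $\sum_f\pi_{fg}\,x^-_f/y^-_f$ lie in $z_gQ^\downarrow$, since $Q^\downarrow$ is convex and contains 0. They are supported on $B(g,11)$ and sum to at least $m$.

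Take $\pi$ for the second inequality, and let $x^+$ witness that $y^+$ is 1-packing. The vectors $\sum_f\pi_{gf}\,x^+_f/y^+_f$ lie in $z_gQ$, are supported on $B(g,11)$ and sum to at most $m$. ∎

### C. Computation of the Base and the Clusters

Steps 3 and 4 rely on two standard facts.

**Lemma 4.** *Given $y$ in the base polytope, a laminar family $\mathcal L$ and a linear function $\phi$, one can find in polynomial time a base $z$ with $\phi(z)\ge\phi(y)$ and $\lfloor y(A)\rfloor\le z(A)\le\lceil y(A)\rceil$ for all $A\in\mathcal L$.*

*Proof.* Intersect the base polytope with these bounds. The result contains $y$. At a vertex, the tight rank constraints are spanned by those of a chain of sets. The incidence matrix of the union of two laminar families is totally unimodular [24], so every vertex is integral. A vertex maximizing $\phi$ is found by the ellipsoid method [25]. ∎

**Lemma 5.** *Consider a network with lower and upper bounds on all arcs outside a set $E$, where all arcs of $E$ leave one vertex $s$. Let $0\le a\le b$ be vectors on $E$. Suppose one feasible circulation is at least $a$ on $E$, and another is between $0$ and $b$ on $E$. Then some feasible circulation is between $a$ and $b$ on $E$. It can be taken integral if all bounds are integral.*

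*Proof.* By Hoffman's theorem [24], a feasible circulation exists exactly when, for every vertex set, the lower bounds on entering arcs sum to at most the upper bounds on leaving arcs. Integral bounds then give an integral circulation. For a set containing $s$, the condition does not involve $a$, and it holds because of the second circulation. For any other set it does not involve $b$, and it holds because of the first. ∎

*Proof of Theorem 1.* If $r\ge r^*$, an optimal base is 1-covering and 1-packing. Lemma 1 with $S=K$ shows that it satisfies the last constraint of LP (1). So Step 1 succeeds. Whenever Step 1 succeeds, Lemma 4 implements Step 3.

For Step 4, build a network with a vertex $s$ and an arc $(s,p)$ for each $p\in P$. These arcs form $E$. For each center $f$ and each $G\in\mathcal G$, add a vertex $(f,G)$. Its only outgoing arc has bounds $[\ell_G,u_G]$ and leads to $(f,G')$, where $G'$ is the smallest member of $\mathcal G$ strictly containing $G$. For $G=P$ the arc leads to $s$. If $p$ is allowed to join $f$, add an arc with bounds $[0,1]$ from $p$ to $(f,G)$ for the smallest $G$ containing $p$.

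Fix a center $f$, with covering vector $a_f\in Q^\downarrow$ and packing vector $b_f\in Q$ from Lemma 3. Consider the network with this single center and all points allowed. Its circulations correspond to the members of $Q$. Some member of $Q$ is at least $a_f$, and both $a_f$ and $b_f$ are at most $\mathbf 1_{B(f,11)}$. Lemma 5 therefore gives $a'_f\in Q$ with $a_f\le a'_f\le\mathbf 1_{B(f,11)}$.

Now use all centers, and allow $p$ to join $f$ when $p\in B(f,11)$. The vectors $a'_f$ give a circulation that is at least $m$ on $E$. The vectors $b_f$ give one that is at most $m$. By Lemma 5, some integral circulation equals $m$ on $E$. It can be found in polynomial time and defines the required clusters. ∎

## III. A Smaller Ratio for Size and Proportional Constraints

In this section $m\equiv1$, and every cluster must have size in $[\ell,u]$. We may also be given a partition of $P$ into groups $P_i$, with numbers $0\le\alpha_i\le\beta_i\le1$ and the requirement
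$$\alpha_i|\Gamma_c|\le|\Gamma_c\cap P_i|\le\beta_i|\Gamma_c|.\tag{5}$$
Here $r^*$ refers to solutions that satisfy (5) exactly. The choice $\alpha_i=0$, $\beta_i=1$ leaves only the size bounds.

**Theorem 2.** *There is a polynomial-time algorithm that either reports failure or returns a base and a partition of radius at most $9r$. All cluster sizes lie in $[\ell,u]$, and (5) holds within an additive 2. The algorithm does not fail if $r\ge r^*$.*

*Proof.* Write $\lambda_f=x_f(P)$ for the load of $f$. In LP (1), add the constraints $\alpha_i\lambda_f\le x_f(P_i)\le\beta_i\lambda_f$. Replace the component constraint by
$$\lceil|K|/u\rceil\le y(K)\le\lfloor|K|/\ell\rfloor,$$
dropping the upper bound if $\ell=0$. This LP is feasible when $r\ge r^*$. Run Steps 2 and 3 to obtain $z$. We claim that, for all $S$,
$$\lambda(S)\le u\,z(B(S,8)),\qquad \ell\,z(S)\le\lambda(B(S,8)).\tag{6}$$
Again it suffices to consider a nonempty $S$ in one component $K$. If $B(S,8)=K$, use $\ell z(K)\le|K|=\lambda(K)\le uz(K)$. Otherwise use $\ell y\le\lambda\le uy$ and apply Lemma 2 in both directions.

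Consider a network with arcs $(s,f)$ for $f\in P$, uncapacitated arcs from $f$ to a copy of each center $g\in B(f,8)$, and an arc with bounds $[\ell,u]$ from each copy to $s$. The second inequality in (6) gives a circulation with at most $\lambda_f$ on each arc $(s,f)$. The first gives one with at least $\lambda_f$: route all the load, and then raise any center below $\ell$ using its own arc $(s,g)$. By Lemma 5, there is a matrix $\pi\ge0$, supported on pairs within distance 8, with row sums $\lambda_f$ and column sums in $[\ell,u]$.

Put $x'_g=\sum_f\pi_{fg}\,x_f/\lambda_f$. These vectors sum to $\mathbf 1$, are supported on $B(g,9)$ and have loads in $[\ell,u]$. They satisfy the proportional constraints, since those constraints define a convex cone.

As in [8], [9], an integral flow rounds $x'$ within its support so that each $x'_g(P)$ and each $x'_g(P_i)$ moves to its floor or ceiling. Sizes stay in $[\ell,u]$, and the error in (5) is at most $1+\beta_i\le2$. ∎

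## IV. Algorithm with Outliers and the Whole Procedure

With outliers, a set $N[p]$ need not carry one unit of center weight, so the earlier skeletons no longer apply. We instead organize the fractional solution into blocks around the places that do carry one unit.

### A. Blocks and the Algorithm

Again write $\lambda_f=x_f(P)$. We start from the system
$$
\begin{aligned}
&y\text{ lies in the base polytope of }\mathcal M,\\
&0\le x_{fp}\le y_f,\quad\operatorname{supp}x_f\subseteq N[f],\quad\lambda_f\le Ly_f,\\
&\textstyle\sum_fx_f\le\mathbf 1,\qquad\lambda(P)\ge N.
\end{aligned}\tag{7}
$$

Let $\delta_f=\min\{L,|N[f]|\}$, so that $\lambda_f\le\delta_fy_f$. Scan the points in nonincreasing order of $\delta$. A point within distance 2 of an earlier *leader* is owned by one such leader. Any other point becomes a leader and owns itself. The neighborhoods $N[v]$ of the leaders are disjoint. The set $F_v$ owned by $v$ lies in $B(v,2)$, and $\delta_f\le\delta_v$ for all $f\in F_v$.

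**Definition 3.** Given a solution $(x,y)$ of (7), a leader $v$ is *full* if $y(B(v,2))\ge1$, and *thin* otherwise. Link two full leaders within distance 6, and link a full and a thin leader within distance 4. A *block* $X$ is a connected component under these links. Its candidates and its territory are
$$F_X=\bigcup_{v\in X}F_v,\qquad A_X=\bigcup_{v\in X}N[v]\ \cup\bigcup_{v\in X\text{ full}}B(F_v,1).$$

The sets $F_X$ partition $P$. Territories of different blocks are disjoint, because $B(F_v,1)\subseteq B(v,3)$. A block without a full leader consists of one thin leader.

If $X$ has a full leader, then $F_X$ has a $(2,12)$-skeleton whose cores have $y$-weight at least 1. To build it, note that the full leaders of $X$ are connected by steps of length at most 8. Start with any of them as the root. While some full leader of $X$ is at distance at least 5 from all hubs, one such leader is within $4+8$ of a hub, and we add it as a child of that hub.

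At the end, each point of $F_X$ is within $2+4+4$ of a hub, and we put it in the cell of a nearest hub. The cores $U_c=B(c,2)$ lie in $F_X$, since the owner of any point of $U_c$ is within distance 4 of $c$. Each core lies in its own cell, since the hubs are at least 5 apart.

For each block define
$$j_X=\lfloor y(F_X)\rfloor,\qquad\theta_X=y(F_X)-j_X,\qquad\Lambda_X=\lambda(F_X),$$
$$g^0_X=\min\{j_XL,\ \Lambda_X\},\qquad g^1_X=\min\{(j_X+1)L,\ |A_X|,\ \Lambda_X+L\}.$$
We will show that $g^0_X$ points can be served if the block is rounded down, and $g^1_X$ if it is rounded up. Call $X$ *safe* if
$$(1-\theta_X)g^0_X+\theta_Xg^1_X\ge\Lambda_X.$$

**Algorithm 2:** Fair capacitated $k$-center with outliers and threshold $r$.

Run the ellipsoid method, reporting failure if it concludes infeasibility. Treat each query $(x,y)$ as follows.

1. If $(x,y)$ violates (7), give the method a violated constraint.
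2. Otherwise, if some block is unsafe, give it inequality (8) for that block.
3. Otherwise, apply Lemma 4 to all sets $F_X$, $U_c$ and $T_c$, with $\phi(z)=\sum_X(g^1_X-g^0_X)z(F_X)$. Stop and return $z$ with a maximum assignment of capacity $L$ within distance 31.

### B. Correctness of Algorithm 2

**Theorem 3.** *In polynomial time, Algorithm 2 either reports failure or returns a solution of radius at most $31r$ that serves at least $N$ points. It does not fail if $r\ge r^*$.*

We first move the load of each block into its territory. Keep $\tilde x_f=x_f$ if the owner of $f$ is full. If the owner $v$ is thin, let $\tilde x_f$ spread the load $\lambda_f$ uniformly over $N[v]$. In both cases $\tilde x_{fp}\le y_f$, and for $f\in F_X$ the vector $\tilde x_f$ is supported on $A_X\cap B(f,3)$.

A point in $N[v]$ with $v$ thin is used only by candidates in $B(v,2)$, so its total use is below 1. The use of any other point has not increased. Hence $\sum_f\tilde x_f\le\mathbf 1$, and in particular $\Lambda_X\le|A_X|$. Below we drop the subscript $X$ from $j,\theta,\Lambda,g^0$ and $g^1$.

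**Lemma 6.** *Let $X$ be unsafe. Then $s=|A_X|-jL$ satisfies $0<s<L$. Let $I$ be the set of thin leaders $v\in X$ with $\delta_v>s$. With these sets and numbers fixed, the inequality*
$$\lambda(F_X)\le jL+s\bigl(y(F_X)-j\bigr)+\sum_{v\in I}(\delta_v-s)\bigl(y(B(v,2))-1\bigr)\tag{8}$$
*is violated by the query and satisfied by every integral solution of (7).*

*Proof.* If $\Lambda\le jL$, then $g^0,g^1\ge\Lambda$ and the block is safe. So $jL<\Lambda\le|A_X|$, which gives $s>0$, $g^0=jL$ and $g^1=jL+\min\{L,s\}$. If $s\ge L$, the block is safe because $\Lambda\le(j+\theta)L$. Thus $s<L$, and being unsafe means $\Lambda>jL+s\theta$. The last sum in (8) is nonpositive at the query, because the leaders in $I$ are thin. Hence the query violates (8).

Now take an integral solution $(x,y)$. Let $h$ be the number of its centers owned by full leaders of $X$. Let $I_0$ be the set of $v\in I$ for which none of these $h$ centers lies in $B(v,2)$. These centers serve only points of $A_X$, and no point of the disjoint sets $N[v]$, $v\in I_0$. With $e=h-j+|I_0|$, their total load is at most
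$$\min\Bigl\{hL,\ jL+s-\sum_{v\in I_0}\delta_v\Bigr\}\le jL+se-\sum_{v\in I_0}\delta_v.$$
Indeed, for $e\ge1$ this follows from the second term of the minimum. For $e\le0$ it follows from $hL=jL+eL-|I_0|L$, together with $s<L$ and $\delta_v\le L$.

For a thin leader $v\in X$, let $o_v=y(F_v)$. The centers it owns have total load at most $\delta_vo_v$. Since $y(F_X)=h+\sum_vo_v$, adding the bounds gives
$$\lambda(F_X)\le jL+s\bigl(y(F_X)-j\bigr)+\sum_{v\in I}(\delta_v-s)\bigl(o_v-\mathbf 1[v\in I_0]\bigr).$$
Finally, $y(B(v,2))\ge o_v+1-\mathbf 1[v\in I_0]$ for every $v\in I$. This proves (8). ∎

**Lemma 7.** *Let $z$ be the base from Step 3, and write $z(F_X)=j+i$ with $i\in\{0,1\}$. The centers in $F_X$ can fractionally serve at least $g^i$ points of $A_X$ within distance 31.*

*Proof.* If $X$ is a single thin leader $v$, then $j=0$, $g^0=0$ and $g^1=\delta_v$. Any center in $F_v$ can serve $\delta_v$ points of $N[v]$ within distance 3.

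Otherwise $y$ and $z$ agree on the skeleton of $F_X$. Attach the demand $\tilde x_f$ to each $f\in F_X$. If $i=1$, also select unused fractions of points of $A_X$, of total $\min\{L,|A_X|-\Lambda\}$. Attach each such fraction to a candidate in $F_X$ within distance 1 of its point.

Let $D(S)$ be the demand attached to $S\subseteq F_X$, so that $D(S)\le L(y(S)+i)$. For nonempty $S$, put $S^+=B(S,28)\cap F_X$. Apply Lemma 2, noting that $\varepsilon=0$ when $i=1$. It shows that either $S^+=F_X$ or $D(S)\le Lz(S^+)$.

By the max-flow min-cut theorem, the amount of demand that can be sent from the candidates to centers within distance 28 is
$$\min_{S\subseteq F_X}\bigl(D(F_X\setminus S)+Lz(S^+)\bigr)\ge\min\{D(F_X),\ Lz(F_X)\}=g^i,$$
where $\emptyset^+=\emptyset$. All demand comes from points within distance 3 of the candidate to which it is attached. So each point travels at most 31 hops. ∎

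*Proof of Theorem 3.* Suppose Step 3 is reached, and write $z(F_X)=j_X+i_X$. Since $\phi(z)\ge\phi(y)$ and all blocks are safe,
$$\sum_Xg_X^{i_X}\ge\sum_X\bigl((1-\theta_X)g^0_X+\theta_Xg^1_X\bigr)\ge\sum_X\Lambda_X\ge N.$$
Different blocks have disjoint candidates and disjoint territories. Lemma 7 therefore gives a fractional assignment of at least $N$ points, and flow integrality gives an integral one.

All inequalities given to the ellipsoid method can be found in polynomial time and have polynomially bounded integer coefficients. After polynomially many queries, the method either reaches Step 3 or has collected an infeasible system [25]. If $r\ge r^*$, the latter is impossible, because an optimal solution satisfies (7) and, by Lemma 6, every inequality (8). ∎

### C. Dealing with $r^*$

**Theorem 4.** *There are deterministic polynomial-time algorithms with ratio 11 for balanced fair $k$-center, ratio 9 for the problem of Section III (with its additive allowance in (5)), and ratio 31 for the version with outliers.*

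*Proof.* If the instance is feasible, $r^*$ is one of the values $d(p,q)$. Try these values in increasing order and return the first solution found. By Theorems 1–3, this happens at some $r\le r^*$. ∎

If the centers need only be independent in $\mathcal M$, we run the algorithm on each truncation of $\mathcal M$ and keep the best result.

## V. Conclusion

A matroid constraint on the centers can be combined with uniform hard bounds on the clusters at a constant loss in radius. For laminar bounds, the Hall-violator exchange places every feasible center set between a minimum covering and a maximum packing, which allows each component to be rounded in either direction. For capacities with outliers, one family of valid inequalities ensures that the same rounding loses no served points.

## Limitation and Future Work

**The exact ratios.** We settle the existence of constant factors, but a gap remains between our ratios and the lower bound of 3. When the only constraint on the centers is their number, the specialized ratios 6 and 23 of [5], [16] are better than ours.

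**Outliers with general bounds.** Theorem 3 covers a single capacity. We have not extended it to lower bounds or laminar families.

**Running time.** Our algorithms use the ellipsoid method, and we have not evaluated them experimentally. Fast combinatorial versions would be useful for large datasets.
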